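# Near-Minimax Local Regret for Online Black-Box Optimization under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Online tuning of a black-box model requires optimizing changing non-convex losses from noisy function values. Fang et al. (2026) measure performance by the squared norms of window averages of the gradients at the played points. They state a regret bound of order $V+T/W+TM^{1/2}/W$, where $V$ is the variation of the losses and $W,M$ are effective window lengths. We determine the optimal rate, up to logarithms, in every fixed dimension $d\ge2$. For $L$-smooth losses bounded by $H$ and possibly biased noise bounded by $\Delta$, our **B**alanced **Z**eroth-order **T**hinning (BZT) algorithm uses two values per round and has expected regret

$$\widetilde{\mathcal O}_d\big(L(H+V+T\Delta)/W\big)$$

without knowing $V$. A lower bound, valid for any number of queries, matches this rate when $V+T\Delta\ge H$. The algorithm accepts or rejects random candidates so that their gradients cancel. Its acceptance rule is designed to preserve a Gibbs density exactly, which lets us charge any large gradient sum to a decrease in the loss.

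## 1 Introduction

A learner that tunes a prompt through an inference interface observes only loss values. These values are noisy, and the loss changes as new data arrive. Fang et al. (2026) formulate this as online non-convex optimization with two noisy evaluations per round. They analyze an adaptive momentum method, AOZPT, under the dynamic local regret of Aydore et al. (2019).

Their main result, Theorem 4.9, leaves the value of a long window unresolved. Its variation term does not decrease with $W$, its other terms grow with $T$ even for a fixed noiseless loss, and it has no accompanying lower bound. Moreover, bounded noise can be biased, and averaging gradient estimates does not remove bias. We show that AOZPT can have linear regret for this reason.

Two obstacles stand in the way of a better guarantee. The played points must be spread widely, so that loss components hidden by the noise average out. Spreading them creates large gradients, however, and independent sampling cancels those gradients too slowly. We address both by choosing which of the spread points to play.

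Our contributions are the following:

- **Upper bound.** BZT divides the initial gap, the variation and the noise all by $W$ (Theorem 4.9). To our knowledge, the resulting rate $\widetilde{\mathcal O}_d(L(H+V)/W)$ is new even with exact gradient feedback.
- **Lower bound.** Every learner has worst-case regret $\Omega(L(V+T\Delta)/W)$ for $d\ge3$. The same holds up to one logarithm for $d=2$ (Theorem 4.10).
- **Balancing mechanism.** We construct a thinning rule that controls both the sum of the accepted gradients and the number of accepted points, even though the candidates depend on earlier decisions.

## 2 Related Works

### 2.1 Online non-convex learning

Hazan et al. (2017) introduced a local regret that evaluates recent losses at the *current* point. Guan et al. (2023) studied it with limited oracles, and Jia et al. (2026) obtained the optimal order $T/W^2$ for a bilevel version. Our criterion is different: following Aydore et al. (2019), it evaluates each loss at the point played in its own round.

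The two criteria agree for window length one. That case was studied by Roy et al. (2019), Guan et al. (2024) and, with inexact values, Robert and Bianchin (2026). By Jensen's inequality, an upper bound for length one holds for every window of our criterion, but gains nothing from the window. Table 1 compares the closest results.

**Table 1:** Bounds on dynamic local regret for fixed $d,L,H$.

| Work | Feedback | Regret |
|---|---|---|
| Aydore et al. (2019) | unbiased gradient | $\mathcal O(T/W)$ |
| Roy et al. (2019) | two exact values | $\mathcal O(1+V)$ |
| Guan et al. (2024) | exact gradient | $\mathcal O(1+V)$ |
| Fang et al. (2026), as stated | two noisy values | $\mathcal O(V+T/W+TM^{1/2}/W)$ |
| **Theorem 4.9** | two noisy values | $\widetilde{\mathcal O}((1+V+T\Delta)/W)$ |
| **Theorem 4.10**, $d\ge3$ | unlimited noisy values | $\Omega((V+T\Delta)/W)$ |

### 2.2 Vector balancing and exact sampling

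Rejecting samples to reduce discrepancy is the online thinning of Dwivedi et al. (2019). Alweiss et al. (2021) balance vectors with a mean-reverting walk. Liu et al. (2022) construct a discrete walk with an exactly Gaussian stationary law, which is the closest precursor of our acceptance rule. These methods require an input stream that does not react to the walk, whereas ours does.

To handle this feedback we borrow from velocity-jump samplers, which can preserve a Gibbs law exactly (Monmarché et al., 2020), even with subsampled gradients (Bierkens et al., 2019). Charging averaged gradients to loss decrease underlies the conversion of Cutkosky et al. (2023). The use of exponential step lengths to make a first-order identity exact comes from Zhang and Cutkosky (2024). Smoothing by random perturbation is classical (Flaxman et al., 2005).

## 3 Method

### 3.1 Online black-box optimization

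In round $t=1,\dots,T$, the learner plays $z^t\in\mathbb R^d$ and then evaluates $f^t_\delta=f^t+\delta^t$ at two points. This is the query budget of Fang et al. (2026), although our queries need not be centered at $z^t$. The window has length $1\le w\le T$, decay $\alpha\in(0,1]$ and total weight $W=\sum_{i=0}^{w-1}\alpha^i$.

The learner knows $T$, $W$ and the constants $L,H,\Delta$ of Section 4.2. For the algorithm and its analysis, we rescale $z$ so that $L=1$ and replace $\Delta$ by $\max\{\Delta,H/T\}$. With $h=\sqrt\Delta$, one round reveals one coordinate of the field

$$\hat\nabla_jf^t(z)=\frac{f^t_\delta(z+he_j)-f^t_\delta(z-he_j)}{2h},\qquad j=1,\dots,d.$$

Let $c_0\in(0,1)$ be the absolute constant of Lemma 4.5, and set

$$\ell=\ln(4dT),\quad R=10\sqrt{(d+1)\ell},\quad \kappa=c_0/R,\quad m=\lceil 2R/\kappa\rceil,$$
$$B=2(d+1),\quad D=Bm,\quad N=\lceil W/B\rceil,\quad K=\lceil\log_2(2T)\rceil .$$

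A *block* consists of $B$ rounds, and an *epoch* consists of $N$ blocks.

### 3.2 Gradient balancing mechanism

For a scale $\mu>0$, put

$$G=20\mu,\qquad \theta=160\mu^2/R^2,\qquad Q=[-\mu/\sqrt d,\ \mu/\sqrt d]^d .$$

The mechanism maintains a center $x$ and a state $p=(s,c)\in\mathbb R^d\times\mathbb R$. The part $s$ records the sum of the accepted gradient estimates. The part $c$ records how far the number of acceptances is from half the number of trials.

Every trial adds $a_0=(0,-\kappa/2)$ to $p$. Accepting an estimate $g$ also adds $a(g)=\kappa(g/G,1)$. Let $\varphi(p)=e^{-\|p\|^2/2}$ and $\chi(p)=\int_0^1\varphi(p+\tau a_0)\,d\tau$. The acceptance probability and the velocity of the center are

$$q(p,g)=\frac1{2\varphi(p)}\sum_{k=0}^\infty\big\langle a(g),\nabla\chi(p-ka(g))\big\rangle,\qquad v(p)=\frac{\kappa}{2G}\,\frac{\chi(p-a_0)}{\varphi(p)}\,s. \tag{1}$$

We write $\Pi$ for projection onto the ball of radius $G$.

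### 3.3 Balanced zeroth-order thinning

BZT keeps an incumbent point and divides each epoch into phases. When a phase aborts, the next one uses twice the scale. All random draws below are fresh.

---

**Algorithm 1** BZT

Start from any incumbent. In each epoch, run phases $k=0,\dots,K-1$ in order, at scales $\mu_k=2^k\sqrt{dN\Delta}$, until the epoch ends. If all $K$ phases abort, play the incumbent for the rest of the epoch.

**Phase at scale $\mu$.** Let $b_1$ be the incumbent. Draw $x_1$ uniformly from $b_1+Q$ and $p_1$ uniformly from $[-1,1]^{d+1}$. Set $\Theta_0=0$. For blocks $n=1,2,\dots$:

1. **Play.** If $n\le2m+2$, play $b_1$ throughout the block. If $n\in\{2m+2i+1,\,2m+2i+2\}$ with $i\ge1$, play the $i$-th accepted candidate, and let $\bar g_n$ be its stored estimate.
2. **Schedule.** Split the block into $d+1$ consecutive pairs. In each pair, a fair coin designates one *work* round and one *check* round.
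3. **Probe.** Draw $y_n$ uniformly from $x_n+Q$. In the work round $t$ of pair $j\le d$, obtain $g_{n,j}=\hat\nabla_jf^t(y_n)$.
4. **Compare.** In the last work round, query $b_n$ and $x_n-g_n$. A point with the smaller observed value becomes the incumbent $b_{n+1}$.
5. **Check.** Set $\Theta_n=\Theta_{n-1}$. If $n>2m+2$, then in each check round $t$ draw a uniform coordinate $j$ and add $2d(\hat\nabla_jf^t(z^t)-\bar g_{n,j})e_j$ to $\Theta_n$.
6. **Test.** Draw $I_n\sim\mathrm{Bernoulli}(q(p_n,\Pi g_n))$. Abort if $\|g_n\|>G$, $\|p_n\|>R$ or $\|\Theta_n\|>D\mu$.
7. **Update.** If $I_n=1$, accept $y_n$ and store $g_n$. Draw $\lambda_n\sim\mathrm{Exp}(1)$ and set
$$p_{n+1}=p_n+a_0+I_na(g_n),\qquad x_{n+1}=x_n-\lambda_n\theta\,v(p_{n+1}).$$

---

Appendix A.2 verifies that the candidate needed in step 1 is always available.

## 4 Analysis

### 4.1 Definitions

**Definition 4.1. Local regret and variation:** With $\nabla f^t=0$ for $t\le0$, let

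$$\mathfrak R(T)=\sum_{t=1}^T\Big\|\frac1W\sum_{i=0}^{w-1}\alpha^i\nabla f^{t-i}(z^{t-i})\Big\|^2,\qquad V=\sum_{t=2}^T\|f^t-f^{t-1}\|_\infty .$$

These are the quantities used by Fang et al. (2026).

**Definition 4.2. Imbalance and progress:** The *imbalance* $\mathcal I$ of a time interval is the largest norm of $\sum_t\nabla f^t(z^t)$ over its initial segments. The *budget* of an epoch is

$$U=N\Delta+\sum_{t\in\text{epoch}}\|f^{t+1}-f^t\|_\infty .$$

Within a phase, $f_n$ denotes the loss in the first round of block $n$, and $\nu$ denotes the last block. The *progress* of the phase is

$$\mathcal P=f_1(b_1)-f_{\nu+1}(b_{\nu+1})+2U .$$

To complete the last epoch, we set $f^t=f^T$ and $\delta^t=0$ for $t>T$.

### 4.2 Assumptions

**Assumption 4.3. Smooth bounded losses:** The losses are fixed in advance, each $\nabla f^t$ is $L$-Lipschitz, and $|f^t|\le H$.

**Assumption 4.4. Bounded noise:** The $\delta^t$ are Borel functions, fixed in advance, with $|\delta^t|\le\Delta$.

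The noise may be biased, discontinuous and different in every round. Random losses and noise functions that are independent of the learner's coins are covered by conditioning. No separate bound on gradients or their estimates is assumed.

### 4.3 Lemmas

The first lemma shows that thinning changes a Gaussian density by a factor that is exactly affine in $g$. Consequently, only the mean of a random estimate affects that density. The second lemma shows how spreading the candidates suppresses biased errors. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Lemma 4.5. Exact thinning identity:** *If $c_0$ is small enough, then for $\|p\|\le2R$ and $\|g\|\le G$ we have $q(p,g)\in[0,1]$ and $\|v(p)\|\le1/(8G)$, and $q$ is $1/G$-Lipschitz in $g$. For every $p$, with $\bar p=p-a_0$ and $a=a(g)$,*

$$\varphi(\bar p)\big(1-q(\bar p,g)\big)+\varphi(\bar p-a)\,q(\bar p-a,g)=\varphi(p)\big(1+\langle v(p),g\rangle\big). \tag{2}$$

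We say that a Borel field $X:\mathbb R^d\to\mathbb R^d$ has *size* $\varepsilon$ if, for all $j$, $z$ and $r$,

$$X_j(z)^2\le\varepsilon\quad\text{and}\quad\Big|\int_0^rX_j(z+\tau e_j)\,d\tau\Big|\le\varepsilon .$$

**Lemma 4.6. Averaging of biased errors:** *The field $\hat\nabla f^t-\nabla f^t$ has size $3\Delta$, and $\nabla f^t-\nabla f^{t'}$ has size $8\|f^t-f^{t'}\|_\infty$. If $X$ has size $\varepsilon$, $y$ is uniform on $x+Q$, and $\psi:\mathbb R^d\to[0,1]$ is $1/\mu$-Lipschitz, then*

$$\|\mathbb E[\psi(y)X(y)]\|\le2d\varepsilon/\mu .$$

The next two lemmas concern one phase, conditionally on the history before it.

**Lemma 4.7. Imbalance of a phase:** $\ \mathbb E\,\mathcal I^2\le CD^2(\mu^2+dU+\mathbb E\mathcal P)$.

**Lemma 4.8. Progress of an aborted phase:** *We always have $\mathcal P\ge0$, and*

$$\Pr(\text{the phase aborts and }\mathcal P<\mu^2)\le\frac1{16}+\frac{CdU}{\mu^2}.$$

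### 4.4 The regret analysis for BZT

**Theorem 4.9.** *Under Assumptions 4.3 and 4.4, for every $d\ge1$, $1\le w\le T$ and $\alpha\in(0,1]$, Algorithm 1 satisfies*

$$\mathbb E\,\mathfrak R(T)\le C\,d^5\Big(1+\frac dW\Big)\ln^4(4dT)\;\frac{L\,(H+V+T\Delta)}{W}.$$

**Theorem 4.10.** *Let $w\le T/2$, $0\le\Delta\le H$ and $0\le V\le2HT$. For every randomized learner, with any number of queries per round, there is an instance satisfying Assumptions 4.3 and 4.4, with variation at most $V$, on which*

$$\mathbb E\,\mathfrak R(T)\ge\frac{L}{CW}\Big(V+\frac{T\Delta}{\Gamma_d}\Big).$$

*Here $\Gamma_d=1$ for $d\ge3$ and $\Gamma_2=\ln(8\pi W)$. For $d=1$ the bound holds without the noise term.*

*Remark 4.11.* In the range of Theorem 4.10, for fixed $d\ge2$ and $V+T\Delta\ge H$, the minimax regret is $\widetilde\Theta(L(V+T\Delta)/W)$. Fang et al. suggest $W\asymp M\asymp\sqrt T$, where their stated rate is $\mathcal O(V+T^{3/4})$. Theorem 4.9 gives $\widetilde{\mathcal O}((1+V)/\sqrt T+\Delta\sqrt T)$, which is $\widetilde{\mathcal O}(\sqrt T)$ even when the variation is linear in $T$.

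*Remark 4.12.* A new algorithm is necessary. Take $f^t(z)=\sin z_1$ and $\delta^t=-f^t$, and start AOZPT at the origin. Every observation is zero, so it never moves and $\mathfrak R(T)\ge T-w+1$.

This contradicts inequality (17) of Fang et al. In their notation, take $G_\infty=1$ and fix their smoothing parameter and $\epsilon$. Choose constant $\alpha=\beta<1$ and $w$ with $W$ large enough that $\mathcal E_2\le T/2$. The step size $\eta=T^{-1/2}$ then gives $\mathcal E_1+\mathcal E_3=\mathcal O(\sqrt T)$. Their equation (33) treats the estimation errors as orthogonal, which fails for biased noise.

**Proof skeleton of Theorem 4.9:** By (2), steps 6 and 7 preserve an upper bound on the density of $(x,p)$ proportional to $e^{-F(x)/\theta}\varphi(p)$, where $F$ is the smoothed loss. Only noise and variation enlarge the constant. A large state $p$ therefore implies, with high probability, that the loss has decreased (Lemma 4.8). Until an abort, the stored gradients cancel and the checks control their errors (Lemma 4.7). Doubling the scale charges each epoch's squared imbalance to its budget and its loss decrease, and the decreases telescope. Finally, the regret is at most a constant times $(W+d)/W^2$ times the sum of the squared imbalances. Full proofs are in Appendix A.

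## 5 Discussion

### 5.1 What the criterion measures

Dynamic local regret allows gradients from different rounds to cancel, and BZT relies on this. It does not certify that each played point is nearly stationary. Theorem 4.10 with $w=1$ shows that, for $d\ge2$, no learner can guarantee an average squared gradient below order $L\Delta$. Hallak (2026) discusses related limitations of window-based criteria.

### 5.2 Remaining gaps

The dimension factor is large and has not been optimized, so the gain concerns windows that are long relative to a polynomial in $d$. We do not show that the term $LH/W$ is necessary when $V+T\Delta\ll H$, and we do not treat noise chosen in response to the learner's queries. The guarantees concern oracle use in exact arithmetic. We make no empirical claim about prompt tuning.

## 6 Conclusion

Two noisy values per round suffice to reduce the effects of both loss variation and biased noise by the full effective window length. In every fixed dimension at least two, this dependence is optimal up to logarithms, and additional queries cannot improve it.

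## A Convergence Analysis

### A.1 Notation

The following notation refers to one phase, conditionally on the preceding history.

| Symbol | Meaning |
|---|---|
| $\varepsilon_n$ | $\Delta+\sum_{t\in\text{block }n}\lVert f^{t+1}-f^t\rVert_\infty$; zero for $n\le0$ and after the epoch |
| $\tilde\varepsilon_n$ | $\sum_{i=n-4m-3}^{n+4m+3}\varepsilon_i$ |
| $A_n$ | $I_1+\dots+I_n$ |
| $Y_n$ | the field with $j$-th coordinate $\hat\nabla_jf^{t}$, where $t$ is the $j$-th work round of block $n$ |
| $\mathcal F_n$ | the history through block $n$, including step 7; $\mathcal F_0$ includes $x_1,p_1$ |
| $\mathcal G_n$ | $\mathcal F_{n-1}$ together with the scheduling coins of block $n$ |
| $\lVert X\rVert_{L^2}$ | $(\mathbb EX^2)^{1/2}$ |

Thus $g_n=Y_n(y_n)$, $\sum_n\varepsilon_n\le U$, $\tilde\varepsilon_n\le U$ and $\sum_n\tilde\varepsilon_n\le CmU$.

### A.2 Proofs of the lemmas

**Proof of Lemma 4.5.** The series in (1) telescopes:

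$$\varphi(\bar p)q(\bar p,g)-\varphi(\bar p-a)q(\bar p-a,g)=\tfrac12\langle a,\nabla\chi(\bar p)\rangle .$$

We have $a=(\kappa g/G,0)-2a_0$, $\nabla_s\chi=-s\chi$ and $\langle a_0,\nabla\chi(\bar p)\rangle=\varphi(p)-\varphi(\bar p)$. Hence the left side of (2) equals $\varphi(p)+\frac{\kappa}{2G}\langle g,s\rangle\chi(\bar p)$, which proves (2).

For the bounds, define

$$J(\xi,r)=\sum_{k\ge0}(kr-\xi)e^{k\xi-k^2r/2}.$$

We claim that for $|\xi|\le1$ and $0<r\le1$,

$$|J-1|\le C(|\xi|+\sqrt r),\qquad |\partial_\xi J|+|\partial_rJ|\le C. \tag{3}$$

Let $P(\zeta)=e^{(\zeta-\xi)^2/(2r)}/(\mathrm i\sqrt{2\pi r})$. On every upward vertical line, $\int e^{k\zeta}P\,d\zeta=e^{k\xi-k^2r/2}$. Differentiate in $k$ and sum the geometric series on $\operatorname{Re}\zeta=-1$. With $\Upsilon(\zeta)=\zeta/(e^\zeta-1)$, this gives the first of the identities

$$J=\int\Upsilon P\,d\zeta,\qquad \partial_\xi J=\int\Upsilon'P\,d\zeta,\qquad \partial_rJ=-\tfrac12\int\Upsilon''P\,d\zeta .$$

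The other two follow by integration by parts, since $\partial_\xi P=-P'$ and $\partial_rP=-P''/2$.

The function $\Upsilon$ is holomorphic for $|\operatorname{Im}\zeta|<2\pi$. We may therefore replace the segment from $-1-3\mathrm i$ to $-1+3\mathrm i$ by the polygonal path through $\xi-3\mathrm i$ and $\xi+3\mathrm i$. Write $y=\operatorname{Im}\zeta$ and let $j\le2$.

- On the two horizontal pieces and the two remaining rays, $|y|\ge3$, $|\Upsilon^{(j)}|\le C(1+|y|)$ and $|P|\le r^{-1/2}e^{(4-y^2)/(2r)}$. These pieces contribute $\mathcal O(\sqrt r)$.
- On the central piece, $P\,d\zeta$ is the $\mathcal N(0,r)$ law of $y$ restricted to $[-3,3]$. This piece contributes $\Upsilon^{(j)}(\xi)+\mathcal O(\sqrt r)$.

Since $\Upsilon(0)=1$, (3) follows.

Expanding (1) gives

$$q(p,g)=\frac12\int_0^1\frac{\varphi(p+\tau a_0)}{\varphi(p)}\,J\big(\langle p+\tau a_0,a\rangle,\|a\|^2\big)\,d\tau .$$

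For $\|p\|\le2R$ and $|\tau|\le1$, the ratio of Gaussians is $1+\mathcal O(c_0)$. For $\|g\|\le G$, the arguments of $J$ satisfy $|\xi|\le5c_0$ and $0<\sqrt r\le2c_0$, and their gradients in $g$ have norm at most $2c_0/G$. By (3), $q=\frac12+\mathcal O(c_0)$ and $\|\nabla_gq\|=\mathcal O(c_0/G)$. The same ratio bound gives $\|v(p)\|=\mathcal O(c_0/G)$. Choosing $c_0$ small completes the proof. ∎

**Proof of Lemma 4.6.** Smoothness gives $|\hat\nabla_jf^t-\partial_jf^t|\le h/2+\Delta/h=\frac32\sqrt\Delta$. Along coordinate $j$, this difference has the primitive

$$\frac1{2h}\int_{-h}^hf^t_\delta(z+\tau e_j)\,d\tau-f^t(z),$$

whose absolute value is at most $\Delta+h^2/6$. This proves the first claim.

A gradient step shows that a $\beta$-smooth function bounded in absolute value by $\varepsilon$ has squared gradient norm at most $4\beta\varepsilon$. Applying this to the $2$-smooth function $f^t-f^{t'}$, which is also the required primitive, proves the second claim. It also shows that $\|\nabla f^t\|\le2\sqrt H$.

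For the last claim, integrate by parts along coordinate $j$ across $x+Q$, using the primitive of $X_j$ that vanishes at the left end. This gives

$$|\mathbb E[\psi(y) X_j(y)]|\le\frac{\sqrt d\,\varepsilon}{2\mu}+\frac\varepsilon\mu\le\frac{2\sqrt d\,\varepsilon}{\mu}.$$

Summing the squares over $j$ finishes the proof. ∎

**Basic properties of a phase.** We record three facts for the remaining lemmas.

*Errors.* Size is defined coordinatewise and is preserved by averaging. A sum of $k$ fields has size at most $k$ times the sum of their sizes. Therefore

$$Y_n-\nabla f_n\text{ has size }16\varepsilon_n,\qquad \|Y_n-\nabla f_n\|\le4\sqrt{d\varepsilon_n}\ \text{ everywhere}. \tag{4}$$

*The schedule.* We have $\|p_1\|\le R/10$ and $\|p_n\|\le R+2\kappa$ for $n\le\nu$. Thus step 6 uses a valid probability, and $\|p_n-p_1\|\le2R$. Reading off the two components of $p_n-p_1$ gives

$$\Big\|\sum_{i<n}I_ig_i\Big\|\le mG,\qquad \Big|A_{n-1}-\frac{n-1}2\Big|\le m\qquad(n\le\nu). \tag{5}$$

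If $n\ge2m+2i+1$, then $A_{n-1}\ge i$, so step 1 is well defined.

If accepted, candidate $y_n$ is assigned blocks $2m+2A_{n-1}+3$ and $2m+2A_{n-1}+4$. By (5), these lie between $n+2$ and $n+4m+3$. Let $\mathcal T_n$ be the set of their rounds that fall within the epoch. It is $\mathcal F_{n-1}$-measurable.

*The incumbent.* Step 4 ensures that

$$f_{n+1}(b_{n+1})\le\min\{f_n(b_n),f_n(x_n-g_n)\}+2\varepsilon_n .$$

Iterating this inequality gives

$$\mathcal P\ge0,\qquad \mathcal P\ge f_1(b_1)-f_n(x_n-g_n)\quad(n\le\nu). \tag{6}$$

Every $1$-smooth function satisfies

$$f(z')\le f(z)-\tfrac12\|\nabla f(z)\|^2+\tfrac12\|z'-z+\nabla f(z)\|^2. \tag{7}$$

Apply this to $f_1$ with $z=b_1$ and $z'=x_1-g_1$. Since $\|x_1-b_1\|\le\mu$ and $\|y_1-b_1\|\le2\mu$, (4) and (6) yield

$$\|\nabla f_1(b_1)\|^2\le2\mathcal P+(3\mu+4\sqrt{dU})^2. \tag{8}$$

**Lemma A.1.** *Let $X_n$ be $\mathcal G_n$-measurable fields with deterministic sizes $\eta_n$, and let $S=\sum_n\eta_n$. Then*

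$$\Big\|\max_{k\le\nu}\big\|\textstyle\sum_{n\le k}I_nX_n(y_n)\big\|\Big\|_{L^2}\le C\Big(\sqrt{dS}+\dfrac{d(S+\sqrt{SU})}\mu\Big).$$

*Proof.* Condition on $\mathcal G_n$ and on the event $\{n\le\nu\}\in\mathcal F_{n-1}$. The point $y_n$ is uniform on $x_n+Q$, and the function $\psi(y)=q(p_n,\Pi\nabla f_n(y))$ is $1/G$-Lipschitz. By (4) and Lemma 4.5, it differs from $q(p_n,\Pi Y_n(y))$ by at most $4\sqrt{d\varepsilon_n}/G$. Lemma 4.6 now gives

$$\big\|\mathbb E[I_nX_n(y_n)\mid\mathcal G_n]\big\|\le Cd(\eta_n+\sqrt{\eta_n\varepsilon_n})/\mu .$$

By Cauchy–Schwarz, these bounds sum to at most $Cd(S+\sqrt{SU})/\mu$. The centered terms, set to zero after $\nu$, are martingale differences with second moments at most $d\eta_n$. Doob's inequality bounds their maximal sum by $2\sqrt{dS}$ in $L^2$. ∎

**Proof of Lemma 4.7.** For $2m+2<n\le\nu$, put

$$Z_n=\sum_{t\in\text{block }n}\big(\hat\nabla f^t(z^t)-\bar g_n\big),$$

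and put $Z_n=0$ otherwise. By the delay bound after (5), every coordinate of every summand is at most $C\sqrt{\tilde\varepsilon_n}$ in absolute value.

Step 5 gives $\mathbb E[\Theta_n-\Theta_{n-1}\mid\mathcal F_{n-1}]=Z_n$ and $\|\Theta_n-\Theta_{n-1}\|\le CdB\sqrt{\tilde\varepsilon_n}$. Doob's inequality and $d\le m$ imply

$$\Big\|\max_{k\le\nu}\big\|\Theta_k-\textstyle\sum_{n\le k}Z_n\big\|\Big\|_{L^2}\le CdB\sqrt{mU}\le CD\sqrt{dU}. \tag{9}$$

The first $2m+2$ blocks contribute at most $CD(\|\nabla f_1(b_1)\|+\sqrt U)$ to $\mathcal I$. In later blocks, write

$$\nabla f^t(z^t)=\bar g_n+\big(\hat\nabla f^t(z^t)-\bar g_n\big)+\big(\nabla f^t(z^t)-\hat\nabla f^t(z^t)\big).$$

We bound the largest partial sum of each term.

*First term.* Candidates are played in order, for $2B$ rounds each. A partial sum is therefore $2B$ times a convex combination of two sums from (5). Its norm is at most $2BmG=40D\mu$.

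*Second term.* We have $\|\Theta_k\|\le D\mu$ for $k<\nu$, and any part of one block contributes at most $CB\sqrt{dU}$. By (9), the largest partial sum is at most $CD(\mu+\sqrt{dU})$ in $L^2$.

*Third term.* Let $X_n=\frac1{2B}\sum_{t\in\mathcal T_n}(\nabla f^t-\hat\nabla f^t)$, which has size $3\Delta$. Each partial sum is $2B\sum_{n\le k}I_nX_n(y_n)$ for some $k\le\nu$, plus at most $CB\sqrt{d\Delta}$ from one unfinished candidate. Apply Lemma A.1 with $S\le3N\Delta$. Since $\mu^2\ge dN\Delta$ and $N\Delta\le U$, the resulting $L^2$ bound is $CB\sqrt{dU}$.

Adding these bounds, squaring and using (8) proves the lemma. ∎

**Proof of Lemma 4.8.** Nonnegativity is (6). For the probability bound, we may assume $\mu^2\ge C_1dU$ for a large absolute constant $C_1$, because otherwise the claim is trivial for $C\ge C_1$. In particular $4\sqrt{dU}\le\mu$, so (4) gives

$$\|g_n-\nabla f_n(x_n)\|\le2\mu. \tag{10}$$

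We may also assume $\|\nabla f_1(b_1)\|\le23\mu$, since otherwise (8) gives $\mathcal P\ge\mu^2$ surely.

*Step 1: the check rarely causes an abort.* The field $X_n=\frac1{2B}\sum_{t\in\mathcal T_n}(\hat\nabla f^t-Y_n)$ is $\mathcal G_n$-measurable and has size $C\tilde\varepsilon_n$. Each partial sum of the $Z_n$ is $2B$ times a partial sum of $I_nX_n(y_n)$, up to $CB\sqrt{dU}$ from one unfinished candidate.

Lemma A.1 with $S\le CmU$, together with (9) and $\mu^2\ge dU$, bounds $\max_{k\le\nu}\|\Theta_k\|$ by $CD\sqrt{dU}$ in $L^2$. By Markov's inequality,

$$\Pr\big(\max_{k\le\nu}\|\Theta_k\|>D\mu\big)\le CdU/\mu^2. \tag{11}$$

*Step 2: a density bound.* The updates of $(x_n,p_n)$ do not use the checks or the comparisons. Consider this chain up to the end of the epoch, ignoring the test on $\Theta_n$. Kill it in block $n$ if $\|p_n\|>R$, $\|g_n\|>G$ or $\lambda_n>R^2$. Let $\rho_n$ be its sub-probability density at the start of block $n$.

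Put $F_n(x)=\mathbb Ef_n(x+u)$ with $u$ uniform on $Q$. Then $|F_n-f_n|\le\mu^2/2$ and $\|\nabla F_n-\nabla f_n\|\le\mu$. Define the energy

$$E_n(x,p)=F_n(x)+\theta\|p\|^2/2 .$$

We claim that, for any constant $\Lambda$,

$$\rho_n\le\Lambda e^{-E_n/\theta}\quad\Longrightarrow\quad\rho_{n+1}\le\Lambda e^{Cd\varepsilon_n/\theta}e^{-E_{n+1}/\theta}. \tag{12}$$

Let $\rho'$ be the density of $(x_n,p_{n+1})$ after the first two killing tests. By (10), it vanishes unless $x\in\mathcal A:=\{x:\|\nabla f_n(x)\|\le22\mu\}$ and $\|p\|\le R+2\kappa$. Fix such $x$ and $p$, and write $v=v(p)$.

Given $x_n=x$, the law of $g_n$ does not depend on $p_n$. For $\|g_n\|\le G$, the two possible preceding states are $p-a_0$ and $p-a_0-a(g_n)$. Both have norm at most $2R$, so both terms on the left of (2) are nonnegative. Hence (2) gives

$$\rho'(x,p)\le\Lambda e^{-E_n(x,p)/\theta}\;\mathbb E\big[\mathbf 1_{\{\|g_n\|\le G\}}(1+\langle v,g_n\rangle)\,\big|\,x_n=x\big].$$

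For $x\in\mathcal A$, every possible $g_n$ has norm at most $24\mu$, and so does $\nabla F_n(x)$. Since $\|v\|\le1/(160\mu)$, both $1+\langle v,g_n\rangle$ and $1+\langle v,\nabla F_n(x)\rangle$ are at least $1/2$. We may therefore drop the indicator.

By (4) and Lemma 4.6 with $\psi=1$, the mean of $g_n$ is within $32d\varepsilon_n/\mu$ of $\nabla F_n(x)$. With $\Lambda'=\Lambda e^{Cd\varepsilon_n/\mu^2}$, we obtain

$$\rho'(x,p)\le\Lambda'\,\mathbf 1_{\mathcal A}(x)\,e^{-E_n(x,p)/\theta}\big(1+\langle v,\nabla F_n(x)\rangle\big).$$

The move of the center gives, for every $x$,

$$\rho_{n+1}(x,p)=\int_0^{R^2}e^{-\lambda}\rho'(x+\lambda\theta v,p)\,d\lambda .$$

The segment of integration has length at most $R^2\theta\|v\|\le\mu$. If it misses $\mathcal A$, the integral is zero. Otherwise $\|\nabla F_n\|\le24\mu$ on the whole segment, so we may drop $\mathbf 1_{\mathcal A}$. The integrand is then an exact derivative:

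$$\rho_{n+1}(x,p)\le\Lambda'\varphi(p)\int_0^{R^2}-\frac{d}{d\lambda}\Big[e^{-\lambda-F_n(x+\lambda\theta v)/\theta}\Big]d\lambda\le\Lambda'e^{-E_n(x,p)/\theta}.$$

Since $|F_{n+1}-F_n|\le\varepsilon_n$ and $\theta\le\mu^2$, this proves (12).

*Step 3: the energy stays low.* The initial state is uniform on $\Omega=(b_1+Q)\times[-1,1]^{d+1}$. On this set $F_1\le f_1(b_1)+24\mu^2$ and $\theta\|p\|^2/2\le\mu^2$. Iterating (12), with $C_1$ large enough that $CdU\le\mu^2$, gives

$$\rho_n\le|\Omega|^{-1}\exp\big((f_1(b_1)+26\mu^2-E_n)/\theta\big).$$

For $n\le N$, the support of $\rho_n$ lies in $(b_1+[-N\mu,N\mu]^d)\times[-2R,2R]^{d+1}$. Also $40\mu^2/\theta=R^2/4$. The probability that the surviving chain ever has $E_n>f_1(b_1)+66\mu^2$ is thus at most

$$N(N\sqrt d)^d(2R)^{d+1}e^{-R^2/4}\le e^{-21(d+1)\ell}\le\tfrac1{32}.$$

Here we used $N\le T$ and $2RN\sqrt d\le(4dT)^4$. The probability that some $\lambda_n$ exceeds $R^2$ is at most $Ne^{-R^2}\le1/32$.

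*Step 4: an abort yields progress.* Exclude these two events and the event in (11), and suppose the phase aborts. The killed chain is alive at the start of block $\nu$, so $E_\nu(x_\nu,p_\nu)\le f_1(b_1)+66\mu^2$. By (7) and (10),

$$f_\nu(x_\nu-g_\nu)\le f_1(b_1)+69\mu^2-80\mu^2\frac{\|p_\nu\|^2}{R^2}-\frac12\|\nabla f_\nu(x_\nu)\|^2 .$$

Either $\|p_\nu\|>R$ or $\|g_\nu\|>20\mu$. In the second case (10) gives $\|\nabla f_\nu(x_\nu)\|>18\mu$. In both cases the right side is at most $f_1(b_1)-\mu^2$, so (6) gives $\mathcal P\ge\mu^2$. ∎

### A.3 Proof of Theorem 4.9

*One epoch.* Regard the final stage, in which the incumbent is played without updates, as phase $K$. Its progress is nonnegative. Its imbalance is at most $2NB\sqrt H\le2D\mu_K$, because $2^K\ge T\ge N$ and $\Delta\ge H/T$. Thus Lemma 4.7 also holds for this phase.

Let $\mathbf 1_k$ indicate that phase $k$ starts, and put

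$$\Sigma=\mathbb E\sum_{k=0}^K\mathbf 1_k\mu_k^2,\qquad \Psi=\mathbb E\sum_{k=0}^K\mathbf 1_k\mathcal P_k .$$

Phase $k+1$ starts only if phase $k$ aborts, so

$$\mathbf 1_{k+1}\mu_{k+1}^2\le4\,\mathbf 1_k\mathcal P_k+4\mu_k^2\,\mathbf 1_k\mathbf 1_{\{\text{phase }k\text{ aborts},\ \mathcal P_k<\mu_k^2\}} .$$

Lemma 4.8 and $\mu_0^2\le dU$ give $\Sigma\le4\Psi+\Sigma/4+CKdU$. Hence $\Sigma\le C(\Psi+KdU)$.

The imbalance $\mathcal I_e$ of the epoch is at most the sum of its phase imbalances. Cauchy–Schwarz and Lemma 4.7 therefore give

$$\mathbb E\,\mathcal I_e^2\le CKD^2(\Psi+KdU).$$

*All epochs.* The incumbent losses in the progress terms telescope over all phases to at most $2H$. The remaining part of $\Psi$ is at most $2(K+1)U$ per epoch. There are at most $2T$ blocks, so the budgets sum to at most $V+2T\Delta$. Thus

$$\sum_e\mathbb E\,\mathcal I_e^2\le CK^2D^2d\,(H+V+T\Delta). \tag{13}$$

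*From epochs to windows.* Let $\omega_{t,i}=\alpha^{t-i}\mathbf 1_{\{0\le t-i<w\}}$, and let $\bar\omega_{t,e}$ be its maximum over the rounds $i$ of epoch $e$. The superlevel sets of $i\mapsto\omega_{t,i}$ are intervals. The gradient sum over any subinterval of epoch $e$ has norm at most $2\mathcal I_e$. Integrating over the levels gives

$$\Big\|\sum_i\omega_{t,i}\nabla f^i(z^i)\Big\|\le2\sum_e\bar\omega_{t,e}\,\mathcal I_e .$$

For the epoch containing $t$ and its predecessor, $\bar\omega_{t,e}\le1$. For each earlier epoch, $\bar\omega_{t,e}$ is at most the mean weight in epoch $e+1$. Hence $\sum_e\bar\omega_{t,e}\le2+W/(NB)\le3$. Also $\sum_t\bar\omega_{t,e}\le NB+W\le2W+B$. By Cauchy–Schwarz,

$$\mathfrak R(T)\le\frac{12(2W+B)}{W^2}\sum_e\mathcal I_e^2 .$$

Insert (13), $K\le C\ell$ and $D\le Cd^2\ell$. Undoing the rescaling multiplies the regret by $L$, and the enlargement of $\Delta$ adds at most $H$ to $T\Delta$. ∎

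### A.4 Proof of Theorem 4.10

At least $T/2$ rounds have a full window, and

$$\sum_{i<w}\alpha^{2i}=W\,\frac{1+\alpha^w}{1+\alpha}\ge\frac W2 .$$

We give one random instance for each term, omitting it if that term is zero. Taking the larger bound and fixing a worst realization proves the theorem.

*Variation.* We use independent perturbations, as in the lower bound of Hazan et al. (2017). Let $\varepsilon=V/(2T)$ and $\delta^t=0$, and set

$$f^t(z)=\varepsilon\cos\big(\sqrt{L/\varepsilon}\,z_1+\phi_t\big)$$

with independent uniform phases $\phi_t$. The assumptions hold and the variation is at most $V$. Since $z^t$ is chosen before any feedback on $\phi_t$, the gradients $\nabla f^t(z^t)$ are martingale differences with second moment $L\varepsilon/2$. Each full window contributes at least $L\varepsilon/(4W)$, so $\mathbb E\mathfrak R(T)\ge LV/(16W)$.

*Noise.* Let $k=\min\{d,3\}\ge2$, and identify $\mathbb R^k$ with the first $k$ coordinates. The function $\vartheta(\xi)=\prod_{j\le k}(1-|\xi_j|)_+$ has integral one and a nonnegative Fourier transform. Put $r=0$ if $k=3$ and $r=(4\pi W)^{-1/2}$ if $k=2$. In both cases the ball of radius $r$ has volume at most $1/(4W)$.

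Draw $\xi\in\mathbb R^k$ with density

$$Z^{-1}\vartheta(\xi)\,\|\xi\|^{-2}\,\mathbf 1_{\{\|\xi\|>r\}} .$$

Polar coordinates give $Z\le4\pi\sqrt3$ for $k=3$ and $Z\le\pi\ln(8\pi W)$ for $k=2$. With an independent uniform phase $\phi$ and $\gamma=\sqrt{L/(3\Delta)}$, set

$$f^t(z)=f(z)=\Delta\cos(\gamma\langle\xi,z\rangle+\phi),\qquad\delta^t=-f .$$

Since $\|\xi\|^2\le3$ and $\Delta\le H$, the assumptions hold, and the variation is zero.

Every observation is zero, so the played sequence is independent of $(\xi,\phi)$. Condition on that sequence. For any points $z,z'$,

$$\mathbb E\langle\nabla f(z),\nabla f(z')\rangle=\frac{L\Delta}{6Z}\int_{\|\xi\|>r}\vartheta(\xi)\cos(\gamma\langle\xi,z-z'\rangle)\,d\xi\ \ge\ \frac{L\Delta}{6Z}\Big(\mathbf 1_{\{z=z'\}}-\frac1{4W}\Big).$$

Expanding the square, each full window contributes at least

$$\frac{L\Delta}{6ZW^2}\Big(\frac W2-\frac W4\Big)=\frac{L\Delta}{24ZW}.$$

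Therefore $\mathbb E\mathfrak R(T)\ge LT\Delta/(48ZW)$. ∎
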